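# Pose Graph Optimization on Long Loops: Universality of the Duality Gap, Limits of Stronger Relaxations, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Pose Graph Optimization* (PGO) estimates a set of poses from noisy relative measurements. Lagrangian duality solves planar PGO globally whenever the dual solution has the *Single Zero Eigenvalue Property* (SZEP), but this property can fail on a single loop. We study how often it fails, and whether the failure can be repaired, on a trajectory with $n$ steps and a fixed number of loop closures.

Our first contribution is a universality theorem. Once the rotation noise satisfies $\sigma_R\gg n^{-1/2}$, the probability of zero duality gap tends to a constant strictly between 0 and 1. The constant depends only on which poses the loop closures join. It does not depend on the noise levels or on the shape of the trajectory. The SZEP has the same limiting probability, so it is asymptotically necessary as well as sufficient.

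The second contribution is an exact noise threshold that stronger relaxations cannot improve. The dual is exact with probability tending to one if and only if $\sigma_R=o(n^{-1/2})$. The same holds for every fixed level of the sum-of-squares hierarchy.

Finally, we prove that PGO is NP-hard on a single loop, even with exact rotation measurements and arbitrarily small translation errors.

## 1 Introduction

A mobile robot measures its motion between consecutive poses, and occasionally recognizes a place it has already visited. PGO reconciles these *odometric* and *loop closure* measurements by minimizing a nonconvex cost.

Calafiore, Carlone and Dellaert [1] wrote planar PGO in complex variables and proved that the SZEP implies zero duality gap. They asked for the largest noise level at which the gap provably vanishes. They also found a *chain graph*, that is, a single cycle, on which the SZEP fails. The failure was not determined by the error accumulated along the loop, and it disappeared when the translations were scaled down. We show that on long loops such failures occur with a universal probability, and that they cannot be removed by any fixed level of the sum-of-squares hierarchy.

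**Related work in robotics.** Semidefinite relaxations of PGO are exact below a noise level that depends on the instance [2, 3]. Ding et al. [4] recently gave an explicit sufficient bound in terms of a spectral gap. These conditions do not say what happens when they are violated. Mangelson et al. [5] claimed that a sparse sum-of-squares relaxation is always exact, and Brynte et al. [6] dispute the proof.

**Related work in other fields.** Without translations, a single loop is easy: it has a closed-form solution and a tight relaxation [7, 8]. On complete graphs, the relaxation of the rotation problem tolerates nearly optimal noise [9]. General quadratic optimization over unit complex numbers is NP-hard [10]. Reductions from PARTITION are classical for linkages [11], and weak NP-hardness is known for general polynomial optimization with small treewidth [12]. Those constructions do not have the PGO cost. Our lower bound for the hierarchy [13] builds on the knapsack bound of Grigoriev [14] and Laurent [15].

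**Contribution.** Section 2 recalls the dual problem and the hierarchy.

Section 3 states the universality theorem and the threshold. It then shows that PGO converges to the problem of bending an elastic wire, shaped like the dead-reckoned path, until its loops close. The duality gap appears when the bent wire buckles out of the plane. For large drift the wire is a Brownian path, and we prove that it is almost surely not on the verge of buckling.

Section 4 constructs a wire that defeats any given level of the hierarchy, and completes the proofs of both results.

Section 5 proves NP-hardness for the chain graph.

## 2 Notation and preliminary concepts

### 2.1 Notation

The letter $i$ always denotes the imaginary unit, and $\mathbb T$ is the unit circle. We write $H^1$ for the Sobolev space of complex functions on $[0,1]$, which embeds compactly in $C[0,1]$, and we set $E(z)=\int|z'|^2$. For a continuous curve $B$ and $z\in H^1$, define
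$$\int_a^b z\,dB=z(b)B(b)-z(a)B(a)-\int_a^b Bz'\,ds .$$
If $P(s)=\int_0^s z\,dB$, then $\int y\,dP=\int yz\,dB$. Planar Brownian motion is normalized by $\mathbb E|B(1)|^2=1$. In all limits, $n$ may run over any infinite set of integers.

We repeatedly use a standard consequence of Brouwer's theorem.

**Fact 1 (Persistence of zeros).** Let $\Psi$ be a $C^1$ map between finite-dimensional spaces, with $\Psi(0)=0$ and $D\Psi(0)$ onto. If continuous maps $\Psi_n$ converge to $\Psi$ uniformly near $0$, then for large $n$ they have zeros tending to $0$.

### 2.2 PGO and its dual

Each edge $(h,j)$ of a connected graph carries measurements $\Delta_{hj}\in\mathbb C$ and $R_{hj}\in\mathbb T$. As in [1], PGO is the problem
$$f^\star=\min_{p_j\in\mathbb C,\ r_j\in\mathbb T} f(p,r),\qquad f=\sum_{(h,j)}|p_j-p_h-\Delta_{hj}r_h|^2+|r_j-R_{hj}r_h|^2. \tag{1}$$
Minimizing over the positions leaves a Hermitian form $r^*Qr$. The dual problem is
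$$d^\star=\max\Big\{\sum_j\lambda_j:\ Q-\operatorname{diag}\lambda\succeq0\Big\}.$$
The matrix $Q-\operatorname{diag}\lambda$ is the Schur complement of a positive definite block in the penalized pose graph matrix of [1]. Hence the SZEP says that its kernel is one-dimensional at the dual optimum. The SZEP implies $d^\star=f^\star$ [1, Proposition 10].

**Lemma 1 (Dual certificate).** *Let $r$ be a global minimizer, and let $\lambda_j=\bar r_j(Qr)_j$. Then $d^\star=f^\star$ if and only if $Q-\operatorname{diag}\lambda\succeq0$. In that case $\lambda$ is the unique dual solution.*

**Proof.** By stationarity $\lambda$ is real, and $\sum_j\lambda_j=f^\star$. This proves sufficiency. Conversely, let $d^\star=f^\star$ and let $\lambda^\star$ be dual optimal. Then $r^*(Q-\operatorname{diag}\lambda^\star)r=0$, so $r$ lies in the kernel and $\lambda^\star=\lambda$. ∎

### 2.3 The sum-of-squares hierarchy

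A *pseudo-expectation of level $D$* is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $2D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le D$. It *respects* a quadratic equation $h=0$ if $\tilde{\mathbb E}[gh]=0$ whenever $\deg g\le 2D-2$.

Let $d_D$ be the infimum of $\tilde{\mathbb E}f$ over level-$D$ pseudo-expectations in the real coordinates of $(p,r)$ that respect all the equations $|r_j|^2=1$. Then
$$d^\star\le d_1\le d_2\le\dots\le f^\star .$$

**Fact 2 (Grigoriev [14], Laurent [15]).** For $N=2D+1$ there is a level-$D$ pseudo-expectation in $\sigma_1,\dots,\sigma_N$ that respects all the equations $\sigma_j^2=1$ and satisfies $\tilde{\mathbb E}\sigma_j=0$ and $\tilde{\mathbb E}(\sum_j\sigma_j)^2=0$.

## 3 Lagrangian duality on long trajectories

### 3.1 Model and main results

Fix $k\ge1$ intervals $I_l=[\alpha_l,\beta_l]\subset[0,1]$ of positive length, with $\beta_1<\dots<\beta_k$. The graph has nodes $0,\dots,n$, odometric edges $(j,j+1)$, and loop closures $(b_l,a_l)$, where $a_l/n\to\alpha_l$ and $b_l/n\to\beta_l$. The chain graph is the case of the single closure $(n,0)$.

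Call the points $\alpha_l,\beta_l$ *junctions*. Let $J_l$ be the open interval between $\beta_l$ and the preceding junction. Then
$$J_l\subset I_l,\qquad J_l\cap I_{l'}=\emptyset\quad\text{for } l'<l. \tag{2}$$

**Assumption 1 (Trajectory and noise).** The true poses $(p_j^\circ,r_j^\circ)$ satisfy the following conditions.

- The steps $v_j=p^\circ_{j+1}-p^\circ_j$ have unit length.
- The total turning $\sum_j|v_{j+1}-v_j|$ and the distances $|p^\circ_{a_l}-p^\circ_{b_l}|$ are bounded in $n$.
- The curves $(p^\circ_{\lfloor ns\rfloor}-p^\circ_0)/n$ converge uniformly to a curve $\gamma$, and no $\gamma(J_l)$ lies in a line.

The measurements follow the model of [1]:
$$\Delta_{hj}=\bar r^\circ_h(p^\circ_j-p^\circ_h)+\xi_{hj},\qquad R_{hj}=\bar r_h^\circ r_j^\circ\, e^{i\epsilon_{hj}}.$$
All noise terms are independent, with $\xi\sim N(0,\sigma_\Delta^2I_2)$ and $\epsilon\sim N(0,\sigma_R^2)$. The noise levels may depend on $n$, and $\sigma_\Delta^2=o(n)$.

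Driving once around a large circle or rectangle is an example.

**Theorem 1 (Universality and noise threshold).** *Under Assumption 1:*

1. *There is a constant $\mathsf p\in(0,1)$, depending only on $I_1,\dots,I_k$, such that $n\sigma_R^2\to\infty$ implies*
$$\mathbb P(\mathrm{SZEP})\to\mathsf p\qquad\text{and}\qquad\mathbb P(d^\star=f^\star)\to\mathsf p .$$
2. *If the intervals have disjoint interiors, then $\mathsf p=\mathsf p_\circ^{\,k}$, where $\mathsf p_\circ$ is the constant of the chain graph.*
3. *$\mathbb P(d^\star=f^\star)\to1$ if and only if $n\sigma_R^2\to0$. In that case $\mathbb P(\mathrm{SZEP})\to1$.*

In particular, every fixed $\sigma_R>0$ gives the same limit, however small it is. This is consistent with the high success rates reported in [1], where the number of loop closures grows like $n^2$.

**Theorem 2 (No fixed level closes the gap).** *For every $D$ there is $c_D>0$ with the following property. Under Assumption 1, if $\liminf n\sigma_R^2>0$, then*
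$$\liminf_{n\to\infty}\ \mathbb P\big(d_D\le(1-c_D)f^\star\big)>0 .$$

Both proofs are completed in Section 4.2.

### 3.2 To the continuum

Define the dead-reckoned headings by $\Theta_0=r_0^\circ$ and $\Theta_{j+1}=\Theta_jR_{j,j+1}$, and substitute $r_j=\Theta_jz_j$. Put
$$g_j=\Theta_j\Delta_{j,j+1},\qquad c_l=\Theta_{b_l}\Delta_{b_la_l},\qquad \omega_{l,n}=\Theta_{a_l}\bar R_{b_la_l}\bar\Theta_{b_l}.$$
We identify a vector $(z_j)$ with its piecewise linear interpolant at the points $j/n$. For a general $z\in H^1$ we write $z_j=z(j/n)$.

Given a scale $\tau_n>0$, let $B_n$ be the piecewise linear curve with $B_n(j/n)=\tau_n^{-1}\sum_{h<j}g_h$. Define $L_n:H^1\to\mathbb C^k$ by
$$(L_nz)_l=\tau_n^{-1}\Big(\sum_{a_l\le j<b_l}g_jz_j+c_lz_{b_l}\Big).$$

As the positions vary, the translation residuals range over all vectors whose sums along the $k$ loops equal $-\tau_nL_nz$. Let $G_{ll'}$ count the edges common to loops $l$ and $l'$. Taking the residual of least norm gives
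$$q_n(z):=n\,r^*Qr=E(z)+n\sum_l|z_{b_l}-\omega_{l,n}z_{a_l}|^2+(L_nz)^*\Gamma_n(L_nz), \tag{3}$$
where $\Gamma_n=n\tau_n^2G^{-1}$. Since $\operatorname{Tr}G\le 2kn$, we have $\Gamma_n\succeq\frac{\tau_n^2}{2k}I$.

**Definition 1 (Convergent instances).** A sequence of instances *converges to* $(B,\omega)$ if $\tau_n\to\infty$, $B_n\to B$ uniformly, $c_l/\tau_n\to0$, and $\omega_{l,n}\to\omega_l$.

Summation by parts writes the sum in $(L_nz)_l$ as
$$[B_nz]_{a_l/n}^{b_l/n}-\int_{a_l/n}^{b_l/n}B_n(\lceil ns\rceil/n)\,z'(s)\,ds .$$
So along a convergent sequence, $L_n\to L$ in operator norm, where $(Lz)_l=\int_{I_l}z\,dB$. This leads to the *limit problem*
$$F=\min\big\{E(z):\ z\in H^1,\ |z|=1,\ z(\beta_l)=\omega_lz(\alpha_l)\ \text{for all } l,\ Lz=0\big\}. \tag{4}$$
If (4) is feasible, the minimum is attained by weak compactness. Otherwise $F=\infty$. We normalize minimizers by $z(0)=1$.

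Problem (4) is unchanged when $B$ is multiplied by a positive constant. This invariance is the source of universality.

### 3.3 Analysis of the limit problem

Let $z=e^{i\theta}$ be a minimizer, with $\theta(0)=0$, and let $P(s)=\int_0^sz\,dB$ be the bent curve. It satisfies $P(\alpha_l)=P(\beta_l)$. Under a variation $e^{i\psi}z$ with $\psi$ real, the constraints have derivative
$$A\psi=\Big(\psi(\beta_l)-\psi(\alpha_l),\ \ i\int_{I_l}\psi\,dP\Big)_{l\le k}\in\mathbb R^k\times\mathbb C^k .$$

Call $z$ *regular* if no $P(J_l)$ lies in a line. In that case $A$ is onto. Indeed, the first $k$ components can be prescribed because the $\beta_l$ are distinct. Functions $\psi$ supported in $J_l$ give every complex value of $\int\psi\,dP=-\int P\psi'$. By (2), they adjust the remaining components one after another.

A regular minimizer therefore has a unique multiplier $\mu=(M,\Phi)\in\mathbb R^k\times\mathbb C^k$ with
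$$\int\theta'\psi'+\langle\mu,A\psi\rangle=0\quad\text{for all real }\psi\in H^1, \tag{5}$$
where $\langle\mu,(x,\xi)\rangle=\sum_l (M_lx_l+\operatorname{Re}\Phi_l\xi_l)$. Integration by parts turns (5) into
$$\theta'=-\operatorname{Im}w,\qquad w=\sum_l\mathbf 1_{I_l}\big(iM_l+\Phi_l\,(P-P(\alpha_l))\big). \tag{6}$$

Define the complex linear map
$$C_Py=\Big(y(\beta_l)-y(\alpha_l),\ \int_{I_l}y\,dP\Big)_{l\le k}\in\mathbb C^{2k}.$$
It is onto because $A$ is, and it vanishes on constants.

**Definition 2 (Buckling number).** With $w$ as in (6), let
$$\nu(\mu,P)=\sup\Big\{-2\operatorname{Re}\int w\,\bar y\,y'\ :\ C_Py=0,\ y(0)=0,\ E(y)\le1\Big\}.$$

Note that $\nu(t\mu,P)=t\,\nu(\mu,P)$ for $t>0$. Also, $C_Py=0$ implies $\int wy'=0$, so adding a constant to $y$ does not change the integral.

**Proposition 1 (Limit of the dual certificate).** *Let a sequence of instances converge to $(B,\omega)$. Then $\liminf nf^\star\ge F$. Suppose in addition that (4) is feasible and that all its minimizers are regular.*

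- *(a) If some minimizer has $\nu<1$, then the SZEP holds for all large $n$.*
- *(b) If every minimizer has $\nu>1$, then $d^\star<f^\star$ for all large $n$.*

The proof is in Appendix 7.1.

### 3.4 Random measurements

**Proposition 2 (Limit of the measurements).** *Under Assumption 1, let $n\sigma_R^2\to c\in[0,\infty]$. There are deterministic scales $\tau_n\to\infty$ such that $c_l/\tau_n\to0$ in probability and $(B_n,\omega_n)$ converges in law to a pair $(B,\omega)$. Moreover:*

1. *If $c=0$, then $B=\gamma$ and all $\omega_l=1$.*
2. *If $c=\infty$, then $B$ is a planar Brownian motion, and $\omega$ is uniform on $\mathbb T^k$ and independent of $B$.*
3. *If $c>0$, the support of $(B,\omega)$ contains every pair $(B^\circ,\omega^\circ)$ with $B^\circ$ 1-Lipschitz and $B^\circ(0)=0$.*

The proof is in Appendix 7.2.

Proposition 1 leaves the case $\nu=1$ undecided. The key step is to show that this case has probability zero.

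**Proposition 3 (Brownian data are not critical).** *Let $(B,\omega)$ be as in Proposition 2(2). Almost surely, problem (4) is feasible, and every minimizer is regular and has $\nu\ne1$.*

**Proof.** Feasibility and regularity are proved in Appendix 7.3. To exclude $\nu=1$ we use a volume argument in the style of Bulinskaya's lemma [16].

*Step 1: solving forward from a multiplier.* For an arbitrary $\mu\in\mathbb R^k\times\mathbb C^k\cong\mathbb R^{3k}$, consider (6) together with
$$P(s)=\int_0^se^{i\theta}dB,\qquad\theta(0)=0 .$$
Put $Y=P-e^{i\theta}B$, so that $Y'=-iBe^{i\theta}\theta'$. Between junctions this is an ordinary differential equation for $(\theta,Y)$. Its right side is locally Lipschitz and grows at most linearly. Hence there is a unique solution $(\theta^\mu,P^\mu)$, and it is locally Lipschitz in $\mu$ for the uniform norm. A minimizer with multiplier $\mu$ coincides with this solution.

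For fixed $\mu$, the process $\theta^\mu$ is adapted and has finite variation. So $P^\mu$ is the Itô integral of a unit complex number against $B$. By Lévy's characterization, **$P^\mu$ is itself a planar Brownian motion**. It is independent of $\omega$.

*Step 2: separating the closure errors.* Let $X(P)=(P(\beta_l)-P(\alpha_l))_{l\le k}$. The indicators of the $I_l$ are linearly independent, so $X(B)$ has a bounded density on $\mathbb C^k$. Gaussian regression gives fixed continuous functions $h_l$ for which
$$\hat P=P-\sum_lX_l(P)\,h_l$$
satisfies $X(\hat P)=0$, and $\hat B$ is independent of $X(B)$.

Let $\mathcal P$ be the set of curves with $X(P)=0$ and $C_P$ onto. It is open in $\{X=0\}$. On $\mathcal P$ the orthogonal projector onto $\ker C_P$ depends continuously on $P$. Therefore $\nu$ is continuous on $\mathbb R^{3k}\times\mathcal P$.

*Step 3: counting volume.* Fix $K,\delta>0$. Let $U_\eta$ be the random set of all $\mu$ with $|\mu|\le K+1$ such that

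- $|X(P^\mu)|\le K\eta$;
- $|e^{i(\theta^\mu(\beta_l)-\theta^\mu(\alpha_l))}-\omega_l|\le K\eta$ for all $l$;
- $\hat P^\mu\in\mathcal P$ and $|\nu(\mu,\hat P^\mu)-1|\le\delta$.

For fixed $\mu$, integrate first over $\omega$, and then use Steps 1 and 2. This gives
$$\mathbb E\operatorname{vol}U_\eta\le C_K\,\eta^{3k}\,V(\delta),\qquad V(\delta)=\int_{|\mu|\le K+1}\mathbb P\big(\hat B\in\mathcal P,\ |\nu(\mu,\hat B)-1|\le\delta\big)\,d\mu .$$
For each $P\in\mathcal P$, the set $\{\mu:\nu(\mu,P)=1\}$ meets every ray at most once, by homogeneity. So it has measure zero. Fubini's theorem and dominated convergence give $V(\delta)\to0$ as $\delta\to0$.

Now consider the event that some regular minimizer has $\nu=1$ and a multiplier $\mu_0$ with $|\mu_0|\le K$, and that the maps in the first two conditions are $K$-Lipschitz near $\mu_0$. On this event, $U_\eta$ contains the ball of radius $\eta$ around $\mu_0$ for all small $\eta$. By Fatou's lemma and Markov's inequality, the event has outer probability at most $C_K'V(\delta)$. Let $\delta\to0$, and take the union over integers $K$. ∎

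**Corollary 1 (From one curve to positive probability).** *Let $B^\circ$ be 1-Lipschitz with $B^\circ(0)=0$. Suppose that a property holds for all large $n$ along every sequence of instances converging to $(B^\circ,\omega^\circ)$. If $\liminf n\sigma_R^2>0$, then the probability of the property has positive lower limit.*

**Proof.** It suffices to treat subsequences on which $n\sigma_R^2\to c\in(0,\infty]$. There is $\varepsilon>0$ such that the property holds whenever $n,\tau_n>1/\varepsilon$ and
$$\|B_n-B^\circ\|_\infty<\varepsilon,\qquad|\omega_n-\omega^\circ|<\varepsilon,\qquad\max_l|c_l|/\tau_n<\varepsilon .$$
Otherwise, counterexamples with $\varepsilon\to0$ would form a convergent sequence. Proposition 2(3) and the portmanteau theorem give the claim. ∎

## 4 Stronger relaxations

### 4.1 A curve on which level $D$ fails

We build a wire from an odd number of identical blocks. Each block has two preferred shapes, and closing the loop cheaply requires exactly half of the blocks to take each shape. No configuration can do this, but the pseudo-expectation of Fact 2 can.

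**Proposition 4 (Robust gap at level $D$).** *For every $D$ there are $c_D>0$, a 1-Lipschitz curve $B^\circ$ starting at $0$, and $\omega^\circ\in\mathbb T^k$ with the following property. Along every sequence of instances converging to $(B^\circ,\omega^\circ)$, we have $f^\star>0$ and $d_D\le(1-c_D)f^\star$ for all large $n$.*

**Proof.** Let $N=2D+1$, $\zeta=e^{2\pi i/3}$ and $e_N=5\pi^2N/9$. Identify a closed subinterval of $J_k$ with $[-1,2N]$ by an affine change of parameter. This multiplies all energies by one constant, which we suppress. Block $j$ is the interval $[2j-2,2j]$.

*Step 1: one block.* Let $z=e^{i\theta}$ on $[0,2]$, with $\theta(0)=0$ and $z(2)=\zeta$. Write $\theta(2)=2\pi/3+2\pi h$ with $h\in\mathbb Z$, and $\theta(1)=\pi/3+\pi h+\varphi$. Then
$$\int_0^2|z'|^2\ge2(\pi/3+\pi h)^2+2\varphi^2,\qquad x:=\operatorname{Re}\big(e^{-i\pi/3}z(1)\big)=(-1)^h\cos\varphi .$$
Since $1-\cos\varphi\le\varphi^2/2$ and $\pi^2/6<2$, it follows that
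$$\int_0^2|z'|^2+\frac{\pi^2}{3}\,x\ \ge\ \frac{5\pi^2}{9}. \tag{7}$$
Equality requires $h\in\{0,-1\}$ and $\varphi=0$, and hence $x=\pm1$.

*Step 2: a lower bound.* For $K>0$ define
$$\Lambda_Kz=\sum_{j=1}^N\bar\zeta^{\,j-1}e^{-i\pi/3}z(2j-1)+K\sum_{j=1}^N\big(z(0)-\bar\zeta^{\,j}z(2j)\big).$$
We claim that for large $K$, no $z$ with $|z|=1$ and $\Lambda_Kz=0$ has energy at most $e_N$.

Suppose such functions exist for a sequence $K\to\infty$, and normalize them by $z(0)=1$. Let $x_j$ be the real part of the $j$-th term of the first sum. The real part of the constraint is
$$\sum_jx_j+\frac K2\sum_j|z(2j)-\zeta^j|^2=0 .$$
A weak limit therefore has $z(2j)=\zeta^j$, $\sum_jx_j\le0$, and energy at most $e_N$. Summing (7) over the blocks forces $\sum_jx_j=0$ and $x_j=\pm1$. This is impossible because $N$ is odd.

Fix such a $K$. By weak compactness, the claim also holds for every functional close enough to $\Lambda_K$ in norm.

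*Step 3: the curve.* Define $z^+$ and $z^-$ to equal $1$ before the blocks and $\zeta^N$ after them. On the blocks, let $z^+(s)=e^{i\pi s/3}$ and $z^-(s)=e^{-2\pi is/3}$. They agree at the block endpoints, and $\frac12(E(z^+)+E(z^-))=e_N$.

Choose a continuous function $t$ on $[0,2]$ that approximates the measure $e^{-i\pi/3}\delta_1-K\bar\zeta\delta_2$ in the dual norm of $H^1$, and that is a small nonzero constant on $[0,1/2]$. Put $T_\pm=\int_0^2tz^\pm$, which is close to $\pm1-K$. Let $t_0$ be a bounded probability density on $[-1,0]$ concentrated near $0$. Set
$$(B^\circ)'=\bar\zeta^{\,j-1}\,t(s-2j+2)\ \text{ on block } j,\qquad (B^\circ)'=-\tfrac N2(T_++T_-)\,t_0\ \text{ on }[-1,0].$$
The functional $\int_{-1}^{2N}z\,dB^\circ$ can be made as close to $\Lambda_K$ as Step 2 requires.

On each $J_l$ with $l<k$, let $B^\circ$ traverse a circle. Let it be constant on the remaining intervals, and scale it to be 1-Lipschitz, scaling $T_\pm$ with it. Take $\omega_l^\circ=1$ for $l<k$ and $\omega_k^\circ=\zeta^N$.

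By (2) and induction on $l$, the constraint $Lz=0$ implies $\int_{J_l}z\,dB^\circ=0$ for every $l$. Step 2 and Proposition 1 now give
$$\liminf nf^\star\ge F>e_N . \tag{8}$$

*Step 4: adapting the two shapes to a nearby instance.* Consider
$$\tilde z^\pm=e^{i(\chi+\sum_j\psi_j^\pm)}z^\pm,$$
where $\chi$ and $\psi_j^\pm$ are smooth real functions and $\psi_j^\pm$ is supported inside block $j$. Let $y_0=(\tilde z^++\tilde z^-)/2$. Let $y_j$ equal $(\tilde z^+-\tilde z^-)/2$ on block $j$ and zero elsewhere. We want
$$y_0(b_l/n)=\omega_{l,n}\,y_0(a_l/n),\qquad L_ny_0=0,\qquad (L_ny_j)_k=\tfrac12(T_+-T_-)\quad(j=1,\dots,N). \tag{9}$$
Since $|y_0|=1$ outside the blocks, the first group consists of $k$ real equations between angles.

The limiting equations hold at $\chi=\psi_j^\pm=0$, and their derivative there is onto, for three reasons:

- The function $\chi$ adjusts the angles.
- Functions $\chi$ supported in $J_1,\dots,J_{k-1}$ then adjust $(Ly_0)_l$ for $l<k$.
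- On each block, both curves $\int z^\pm dB^\circ$ contain a circular arc. So $\psi_j^+$ and $\psi_j^-$ adjust the two displacements of block $j$ independently. This controls $(Ly_0)_k$ and all $(Ly_j)_k$ without affecting the other equations.

Apply Fact 1 on a suitable finite-dimensional subspace. It gives solutions of (9) with corrections tending to zero. For large $n$ we also have $(L_ny_j)_l=0$ for $j\ge1$ and $l<k$, by (2).

*Step 5: the pseudo-expectation.* Put $z^\sigma=y_0+\sum_j\sigma_jy_j$, sampled at the nodes, and choose the positions optimally. All poses are then affine functions of $\sigma$. Each heading depends on at most one $\sigma_j$ and has modulus one at $\sigma_j=\pm1$. So its squared modulus minus one is a constant multiple of $\sigma_j^2-1$. Fact 2 therefore yields a pseudo-expectation that is feasible for $d_D$.

By (9), the second term of (3) vanishes. The third term is a multiple of $(\sum_j\sigma_j)^2$, which has pseudo-expectation zero. The interpolants of the $y_j$ converge in $H^1$ to the uncorrected $y_j$, and $y_1,\dots,y_N$ live on different blocks. Hence
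$$\limsup nd_D\le E(y_0)+\sum_{j\ge1}E(y_j)=\tfrac12\big(E(z^+)+E(z^-)\big)=e_N .$$
Together with (8), this proves the proposition. ∎

### 4.2 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Combine Proposition 4 with Corollary 1. ∎

**Proof of Theorem 1.** We first prove part 3. For the data $B=\gamma$ and $\omega_l=1$, the only minimizer of (4) is $z\equiv1$. It is regular by Assumption 1, and it has $\mu=0$ and $\nu=0$. By Proposition 1(a), the SZEP eventually holds along every sequence converging to these data. If $n\sigma_R^2\to0$, Proposition 2(1) then gives $\mathbb P(\mathrm{SZEP})\to1$.

Otherwise $n\sigma_R^2$ is bounded below along a subsequence. There, Proposition 4 with $D=1$ and Corollary 1 keep $\mathbb P(d^\star<f^\star)$ away from zero.

For part 1, take $(B,\omega)$ as in Proposition 2(2), and define
$$\mathsf p=\mathbb P\big(\text{some minimizer of (4) has }\nu<1\big).$$
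By Proposition 3, almost surely one of the two cases of Proposition 1 applies. In particular the event is measurable up to a null set, since its indicator is the limit of the SZEP indicators of a fixed discretization of $(B,\omega)$. The number $\mathsf p$ depends only on the intervals.

By Skorokhod's representation, we may assume that the random instances converge almost surely. The indicators of the SZEP and of $d^\star=f^\star$ then both converge to the indicator of this event. So both probabilities tend to $\mathsf p$. Corollary 1, applied to $B^\circ=\gamma$ and $\omega_l^\circ=1$, gives $\mathsf p>0$. Part 3 gives $\mathsf p<1$.

For part 2, a minimizer is constant between the intervals. On each $I_l$ it is, up to a phase, an arbitrary minimizer of the problem for that loop alone. The integral in Definition 2 splits over the loops, and each part is unchanged by adding a constant to $y$. So $\nu$ is the largest of the $k$ one-loop buckling numbers. The $k$ problems are independent, and by Brownian scaling each is equivalent in law to that of the chain graph. ∎

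## 5 Hardness of the chain graph

Theorem 2 concerns one family of relaxations. In the worst case, a single loop defeats every efficient method unless P = NP.

**Theorem 3 (Closing one loop is NP-hard).** *Fix $\eta>0$. Consider chain graphs with rational measurements, generated by true poses with no rotation error and with translation errors at most $\eta$. On these instances, both of the following tasks are NP-hard:*

1. *computing $f^\star$ to a number of bits given in unary;*
2. *computing the headings of some global minimizer, relative to the first pose, to within $\pi/4$ each.*

The notation of this section is local. The reduction uses a block of three edges with exactly two optimal states.

**Lemma 2 (Two-state block).** *Let $\frac12\le b<1$ and $z,x,y,z'\in\mathbb T$. Put $e=x-y-2ib$ and*
$$\ell=x+y+2ibe-(11+ib)(z-1)-(11-ib)(z'-1).$$
*Then*
$$|x-z|^2+|y-x|^2+|z'-y|^2+2\operatorname{Re}\ell=4+4b^2+H,$$
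*where*
$$H\ge\tfrac12|e|^2+|z-1|^2+|z'-1|^2 .$$
*Moreover $|\operatorname{Im}x-b|\le\frac32|e|$. With $a=\sqrt{1-b^2}$, the two states $z=z'=1$, $x=\pm a+ib$, $y=\pm a-ib$ have $H=0$ and $\ell=\pm2a$.*

**Proof.** Expanding, and using $2(1-\operatorname{Re}z)=|z-1|^2$, gives
$$H=|e|^2+(11+\operatorname{Re}x)|z-1|^2+(11+\operatorname{Re}y)|z'-1|^2-2(\operatorname{Im}x-b)\operatorname{Im}z-2(\operatorname{Im}y+b)\operatorname{Im}z' .$$
Since $|x-2ib-e|=1$, we have
$$4b\,|\operatorname{Im}x-b|=\big||x-2ib|^2-1\big|\le(2+2b)|e| .$$
So $|\operatorname{Im}x-b|\le\frac32|e|$, and likewise $|\operatorname{Im}y+b|\le\frac32|e|$. The first cross term is therefore at most $3|e||z-1|\le\frac14|e|^2+9|z-1|^2$ in absolute value, and similarly for the second. This gives the bound on $H$. The last claim follows by substitution. ∎

**Proof of Theorem 3.** PARTITION asks whether positive integers $u_1,\dots,u_K$, with sum $U$, have a vanishing signed sum. Replace them with the $N=2K$ numbers $w_j$ consisting of all $20U+u_j$ and $K$ copies of $20U$. A vanishing signed sum of the $w_j$ must use equally many signs of each kind, so the answer is unchanged. With $W=25U$, we have $w_j/W\in[0.8,0.84]$.

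Let $\delta=1/(1000NW)$. Compute positive rationals $b_j$ such that $a_j=(1-b_j^2)^{1/2}$ is within $\delta/N$ of $w_j/W$. Then $a_j\ge0.79$ and $b_j\ge1/2$.

*The instance.* Let $q=\lceil2/\eta\rceil$. Take a chain with $m=6Nq^2$ nodes and all rotation measurements equal to $1$. Write $\Delta_h$ for the translation measurement on the edge leaving node $h$. Eliminating the positions gives the cost
$$f=\frac1m\Big|\sum_h\Delta_hr_h\Big|^2+\sum_h|r_{h+1}-r_h|^2,\qquad r_m=r_0 .$$
We may fix $r_0=1$. Define $\ell_j,e_j,H_j$ by Lemma 2, with $b=b_j$ and $(z,x,y,z')=(r_{3j-3},r_{3j-2},r_{3j-1},r_{3j})$. Define the $\Delta_h$ by matching coefficients in
$$\sum_h\Delta_hr_h=q\sum_{j=1}^N\ell_j+\frac mq ,$$
where all constant terms are assigned to $\Delta_0$. The instance has polynomial size. With $f_0=6N+\sum_j(4+4b_j^2)$, Lemma 2 gives
$$f=f_0+\sum_jH_j+\frac1{6N}\Big|\sum_j\ell_j\Big|^2+\sum_{h\ge3N}|r_{h+1}-r_h|^2 . \tag{10}$$

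*The noise is small.* At $r\equiv1$ we have $\ell_j=2+4b_j^2\le6$. So the mean $\Delta_{\rm av}$ of the $\Delta_h$ satisfies $|\Delta_{\rm av}|\le2/q\le\eta$. The poses with $r_h^\circ=1$ and steps $\Delta_h-\Delta_{\rm av}$ close the loop. They have no rotation error, and their translation errors are at most $\eta$.

*A partition gives a low cost.* If $\sum_j\sigma_jw_j=0$, put block $j$ in the state with sign $\sigma_j$, and set the remaining headings to $1$. Then $|\sum_j\ell_j|\le2\delta$, so $f^\star\le f_0+\delta^2/3$.

*A low cost gives a partition.* Suppose $f\le f_0+\delta^2$. By (10),
$$|e_j|\le\sqrt2\,\delta,\qquad|r_{3j}-1|\le\delta,\qquad\Big|\sum_j\ell_j\Big|\le3N\delta .$$
Write $x_j=r_{3j-2}$, and let $\sigma_j$ be the sign of $\operatorname{Re}x_j$. Lemma 2 gives $|\operatorname{Im}x_j-b_j|\le2.2\,\delta$. Hence $|(\operatorname{Re}x_j)^2-a_j^2|\le4.4\,\delta$, and so $|\operatorname{Re}x_j-\sigma_ja_j|\le6\delta$.

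Since $\operatorname{Re}(x+y)=2\operatorname{Re}x-\operatorname{Re}e$ in each block,
$$|\operatorname{Re}\ell_j-2\sigma_ja_j|\le12\delta+3|e_j|+24\delta\le41\delta .$$
Therefore $|\sum_j\sigma_jw_j|\le W(22N+1)\delta<1$, and this integer is zero.

Computing $f^\star$ to within $\delta^2/4$ thus decides PARTITION, which proves the first claim.

On a positive instance, every global minimizer has $|\operatorname{Re}x_j|\ge0.78>\sin(\pi/4)$. Headings accurate to $\pi/4$ therefore reveal the signs $\sigma_j$, which can be checked directly. This proves the second claim. ∎

## 6 Conclusion

We have shown that the chain graph counterexample of [1] reflects a general law. On a long trajectory with a fixed number of loop closures, the dual is exact with probability tending to one precisely when the accumulated heading variance $n\sigma_R^2$ tends to zero. When this variance diverges, the success probability tends to a universal constant in $(0,1)$. No fixed level of the sum-of-squares hierarchy improves the threshold, and in the worst case a single loop is NP-hard.

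Several questions remain open. We characterize $\mathsf p_\circ$ but do not compute it. We do not treat a growing number of loop closures, or poses in three dimensions. Finally, Theorem 3 is a weak NP-hardness result: it relies on exponentially small cost differences, and it does not exclude approximation schemes of the kind given in [12].

## 7 Appendix

### 7.1 Proof of Proposition 1: Limit of the Dual Certificate

Let $z^n$ be a global minimizer of (3) over unit headings, with $z^n(0)=1$. Steps 1 and 2 are a standard Γ-convergence argument.

*Step 1: lower bound.* Suppose that $q_n(z^n)$ is bounded along a subsequence. A further subsequence converges weakly in $H^1$, and uniformly, to some $z$ with $|z|=1$. The weights of the last two terms of (3) diverge, so $z$ is feasible for (4). Lower semicontinuity of $E$ gives $\liminf nf^\star\ge F$.

*Step 2: upper bound.* Let $z$ be a regular minimizer. Choose a finite-dimensional space of real functions $\psi$ on which $A$ is onto. By Fact 1, there are $\psi_n\to0$ in this space such that the last two terms of (3) vanish at $e^{i\psi_n}z$. Interpolation does not increase $E$, so $nf^\star\to F$.

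Consequently, every subsequence of $z^n$ has a further subsequence that converges weakly to a minimizer $z=e^{i\theta}$, with $E(z^n)\to E(z)$. The convergence is therefore strong. It suffices to prove (a) and (b) along such a subsequence.

*Step 3: multipliers.* Let $\delta_j$ be the argument of $\bar z^n_jz^n_{j+1}$, and let $\delta^l$ be the argument of $\bar\omega_{l,n}\bar z^n_{a_l}z^n_{b_l}$. All these angles are $O(n^{-1/2})$, because $q_n(z^n)$ is bounded. The function $\vartheta_n=\operatorname{Im}(\bar z^n(z^n)')$ equals $n\sin\delta_j$ on the $j$-th cell, and it converges to $\theta'$ in $L^2$.

Define $\mu_n=(M^n,\Phi^n)$ by
$$M_l^n=n\sin\delta^l,\qquad\Phi^n=\overline{\Gamma_nL_nz^n}.$$
Stationarity of (3) says that for every real $\psi\in H^1$,
$$\int\vartheta_n\psi'+\langle\mu_n,A_n\psi\rangle=0,\qquad A_n\psi=\big((\psi_{b_l}-\psi_{a_l})_l,\ L_n(i\psi z^n)\big).$$
We have $A_n\to A$ in norm, and $A$ is onto. Hence $\mu_n$ converges to the multiplier $\mu$ in (5).

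*Step 4: the certificate.* Let $S_n(y)$ be $n$ times the form $Q-\operatorname{diag}\lambda$ of Lemma 1, evaluated at the vector $(y_jr_j)_j$. Constant vectors $y$ lie in its kernel. Writing $q_n(\cdot,\cdot)$ for the sesquilinear form, and taking products node by node,
$$S_n(y)=q_n(yz^n)-\operatorname{Re}q_n(z^n,|y|^2z^n).$$
On each edge we use the identity
$$|y_1e^{i\delta}-y_0|^2-(1-\cos\delta)(|y_0|^2+|y_1|^2)=\cos\delta\,|y_1-y_0|^2+2\sin\delta\,\operatorname{Im}(\bar y_0y_1).$$
For piecewise linear $y$, this gives
$$S_n(y)=n\sum_j\cos\delta_j\,|y_{j+1}-y_j|^2+n\sum_l\cos\delta^l\,|y_{b_l}-y_{a_l}|^2+\big|\Gamma_n^{1/2}L_n(yz^n)\big|^2+K_n(y), \tag{11}$$
where
$$K_n(y)=2\int\vartheta_n\operatorname{Im}(\bar yy')+2\sum_lM^n_l\operatorname{Im}(\bar y_{a_l}y_{b_l})-\operatorname{Re}\sum_l\Phi^n_l\,\big(L_n(|y|^2z^n)\big)_l .$$

The forms $K_n$ are uniformly bounded on $H^1$. Suppose that $y^n\to y$ weakly and $C_Py=0$. Then $\vartheta_n\bar y^n$ converges strongly in $L^2$, and $|y^n|^2z^n$ converges weakly in $H^1$. Using (6) and integration by parts,
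$$K_n(y^n)\to2\int\theta'\operatorname{Im}(\bar yy')-\operatorname{Re}\sum_l\Phi_l\int_{I_l}|y|^2dP=2\operatorname{Re}\int w\,\bar yy' . \tag{12}$$

*Step 5: proof of (a).* A minimizer $z$ with $\nu<1$ is the only minimizer. Indeed, if $yz$ is feasible, then $|y|=1$ and $C_Py=0$. Since $\operatorname{Re}(\bar yy')=0$,
$$E(yz)-E(z)=E(y)+2\operatorname{Re}\int w\,\bar yy'\ge(1-\nu)E(y).$$
So the limit in Step 2 has $\nu<1$.

Suppose that $S_n(y^n)\le0$ for nonconstant $y^n$ along a subsequence. Normalize by $y^n(0)=0$ and $E(y^n)=1$, and pass to a weak limit $y$. The first term of (11) tends to $1$. The second and third terms are nonnegative and must stay bounded, which forces $C_Py=0$. By (12),
$$0\ge1+2\operatorname{Re}\int w\,\bar yy'\ge1-\nu>0,$$
a contradiction. Hence for large $n$ the form $S_n$ is positive semidefinite, and its kernel consists of the constants. Lemma 1 gives the SZEP.

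*Step 6: proof of (b).* Choose $y\in\ker C_P$ with $E(y)+2\operatorname{Re}\int w\bar yy'<0$. The maps
$$C_ny=\big((y_{b_l}-y_{a_l})_l,\ L_n(yz^n)\big)$$
converge in norm to $C_P$, which is onto. So some elements of $\ker C_n$ converge to $y$. Their interpolants $y^n$ also lie in $\ker C_n$ and converge to $y$ in $H^1$. By (11) and (12), $S_n(y^n)<0$ for large $n$. Lemma 1 gives $d^\star<f^\star$. ∎

### 7.2 Proof of Proposition 2: Limit of the Measurements

Write $\epsilon_j,\xi_j$ for the noise on the edge $(j,j+1)$, and put $u_j=\exp(i\sum_{h<j}\epsilon_h)$. Then
$$\Theta_j=r_j^\circ u_j,\qquad g_j=u_jv_j+\Theta_j\xi_j,\qquad\omega_{l,n}=u_{a_l}\bar u_{b_l}e^{-i\epsilon_{b_la_l}} .$$
By isotropy, the $\Theta_j\xi_j$ are independent isotropic Gaussians, and they are independent of the rotation noise. For both choices of $\tau_n$ below, $c_l/\tau_n\to0$ in probability.

*The case $c<\infty$.* Take $\tau_n=n$. The translation noise contributes $O(\sigma_\Delta/\sqrt n)$ to $B_n$ in probability, which tends to zero. Bounded turning and Helly's theorem give $v_{\lfloor ns\rfloor}\to\gamma'(s)$ in $L^1$, with $|\gamma'|=1$. The accumulated rotation noise converges in law to $\sqrt c\,W$, where $W$ is a real Brownian motion. Hence
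$$B(s)=\int_0^se^{i\sqrt c\,W}\gamma',\qquad\omega_l=e^{-i\sqrt c\,(W(\beta_l)-W(\alpha_l))}.$$
This proves claim 1.

Now let $c>0$. Every 1-Lipschitz curve starting at $0$ is a uniform limit of unit-speed polygonal curves. Each of these has the form $\int_0^se^{i\varphi}\gamma'$ with $\varphi$ bounded and measurable. We can approximate $\varphi$ in $L^1$ by continuous functions that vanish at $0$ and have any prescribed increments over the $I_l$. Since Wiener measure has full support, claim 3 follows.

*The case $c=\infty$: the curve.* Let $\rho=e^{-\sigma_R^2/2}$, so that $n(1-\rho)\to\infty$. The variables $m_j=v_j(u_{j+1}-\rho u_j)$ are martingale differences bounded by $2$, and
$$(1-\rho)\sum_{j<h}u_jv_j=\sum_{j<h}m_j-\sum_{j<h}v_j(u_{j+1}-u_j).$$
The last sum is bounded, by summation by parts and bounded turning.

Given the past, $|m_j|^2$ has mean $1-\rho^2$, and $m_j^2$ has mean $-\rho^2(1-\rho^2)u_j^2v_j^2$. Since $\mathbb E[u_j^2\bar u_{j'}^2]=\rho^{4|j-j'|}$,
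$$\mathbb E\Big|\frac1n\sum_{j<h}u_j^2v_j^2\Big|^2\le\frac{2}{n(1-\rho^4)}\to0 .$$
After division by $\sqrt{n(1-\rho^2)}$, the martingale therefore has uniformly vanishing increments, and its predictable covariance at time $s$ tends to $\frac s2I_2$ in probability. Under these two conditions, the martingale functional central limit theorem [17, Theorem 7.1.4] gives convergence to planar Brownian motion.

Adding the independent translation noise, we conclude that $B_n$ converges in law to planar Brownian motion for
$$\tau_n^2=n\,\frac{1+\rho}{1-\rho}+2n\sigma_\Delta^2 .$$

*The case $c=\infty$: the rotations.* Let $\chi(\omega)=\prod_l\omega_l^{h_l}$ be a nontrivial character, and let $\phi$ be a complex step function. It suffices to show that
$$\mathbb E\Big[\chi(\omega_n)\exp\Big(i\operatorname{Re}\int\phi\,dB_n\Big)\Big]\to0 .$$
Let $l$ be the largest index with $h_l\ne0$, and fix $0<\varepsilon<|J_l|$. Split the integral into three parts at the nodes $b_l-\lfloor\varepsilon n\rfloor$ and $b_l$.

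Dropping the middle part causes an error whose upper limit in $n$ tends to zero with $\varepsilon$.

The last part is $u_{b_l}$ times a variable independent of the noise on all earlier edges and on the closures. By the previous argument, started at node $b_l$, this variable converges in law to a rotation-invariant Gaussian. Its conditional characteristic function therefore tends to a constant, uniformly in $u_{b_l}$. Both $\chi(\omega_n)$ and the first part depend only on that earlier noise, so the last factor can be replaced by this constant.

Finally, average over the rotation noise on the middle edges. The first part does not depend on it, and $\chi(\omega_n)$ contributes the factor $\rho^{h_l^2\lfloor\varepsilon n\rfloor}$, which tends to zero. This proves claim 2. Claim 3 again follows from the full support of Wiener measure. ∎

### 7.3 Proof of Proposition 3: Feasibility and Regularity

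*Feasibility.* Since the $\beta_l$ are distinct, we can assign unit values to $z$ at the junctions, from left to right, so that $z(\beta_l)=\omega_lz(\alpha_l)$. It remains to extend $z$ over each interval between consecutive junctions with $\int z\,dB=0$.

The curve $B$ is continuous and nonconstant on such an interval. So for some fine partition, each increment $\delta B_h$ is shorter than the sum of the lengths of the others. These lengths are the sides of a closed polygon that does not lie in a line. Hence the map
$$\varphi\mapsto\sum_he^{i\varphi_h}\,\delta B_h$$
has a zero at which its derivative is onto.

Let the argument of $z$ equal $\varphi_h$ on the $h$-th piece, except on linear ramps of width $\varepsilon$. The ramps join consecutive values and reach the prescribed values at the ends. As $\varepsilon\to0$, continuity of $B$ shows that $\int z\,dB$ converges to the map above, locally uniformly in $\varphi$. Fact 1 gives the required zero.

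*Regularity.* The *width* of a planar set is the least width of a strip containing it. Call an interval *wide* if the image of $B$ on it has positive width, at least one tenth of its diameter. By scaling and the full support of Wiener measure, all intervals are wide with the same positive probability. These events are independent for disjoint intervals. By the Borel–Cantelli lemma, each $J_l$ almost surely contains arbitrarily short wide intervals.

Let $[s,t]$ be one of them, with image of diameter $d$. For any $z\in H^1$ with $|z|=1$ and any $u\in[s,t]$,
$$\big|P(u)-P(s)-z(s)(B(u)-B(s))\big|\le2d\int_s^t|z'|\le2d\sqrt{(t-s)E(z)} .$$
When $t-s$ is small, the right side is less than $d/20$. Then $P([s,t])$ has positive width, so $P(J_l)$ does not lie in a line. ∎
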